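# Sharp Limits of Joint Feature Screening by a Scalar Score for Semi-competing Risks Data with Monotone Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint feature screening for semi-competing risks data replaces two event times by the value of their joint survival function, and ranks predictors by squared distance correlation with this score. The worst-case cost of such a reduction is determined for monotone predictors, which shift both event times stochastically in the same direction. For fully observed event times whose copula has a density bounded below on some square, it is shown that every integrable, non-randomized scalar score has utility $O(\delta^{4/3})$ for some monotone predictor with marginal utility at least $\delta$. Every such score also loses a logarithmic factor against the distance correlation with the bivariate response. Both bounds are attained by the rank sum, even under independent censoring that leaves a fixed fraction of terminal events observed. The joint survival score does not attain them. In copula regression models with positively regression dependent errors or sufficient follow-up, its sharp exponent relative to the terminal event is 2. For a general monotone predictor its utility can vanish. When the noise predictors are independent and the score is bounded with a bounded density, the power losses are shown to carry over to the required sample size.

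*Keywords:* Distance correlation; Feature screening; Kendall distribution; Lower bound; Semi-competing risks data; Stochastic order.

## 1. Introduction

Semi-competing risks data (Fine et al., 2001) record a non-terminal event, such as metastasis, and a terminal event, such as death, which may censor it. A predictor can matter for either event. With thousands of predictors, one must decide whether to screen against each event separately or to combine the events first.

Marginal screening originates with Fan and Lv (2008). Li et al. (2012) based it on the distance correlation of Székely et al. (2007), and Chen et al. (2018) gave a rank-based version for one censored event. For semi-competing risks, Peng (2019) combined the two times through their joint survival function $S$. Lu et al. (2020) paired this score with distance correlation in a procedure called JMDC-SIS, and argued that it is preferable to screening on the terminal event alone. Their sure screening theorem assumes that every active predictor has joint utility of order at least $n^{-\kappa}$. It does not say how much of a predictor's effect survives the reduction to one number.

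The qualitative side of this question is understood. The score $S(T_1,T_2)$ is a Kendall transform, and such transforms have been used to measure dependence between vectors by Grothe et al. (2014) and Hofert et al. (2018). Under an Archimedean copula it is independent of an angular variable (Genest and Rivest, 1993), so it can miss a predictor that hastens one event and delays the other. One would hope to do better for risk factors that hasten both. Indeed, stochastically ordered vectors with equal marginals have the same law (Shaked and Shanthikumar, 2007, Section 6.B), so the rank sum of O'Brien (1984) is never blind to such a factor. We know of no earlier bound on the size of the loss, for these scores or for the best possible one.

In this paper we find the exact order of the loss for such monotone predictors. Firstly, for fully observed times with a copula density bounded below on a square, no score can guarantee more than a constant times the $4/3$ power of the larger marginal utility. Nor can any score avoid a logarithmic loss against the bivariate distance correlation that Lu et al. (2020) set aside. The score may be any integrable function of the event times, chosen with knowledge of their distribution. Secondly, the rank sum attains both bounds. Thirdly, in copula regression models with positively regression dependent errors or sufficient follow-up, the joint survival score guarantees the square of the terminal-event utility and no better power. Thus a terminal signal $n^{-\kappa}$ ensures a signal of order $n^{-4\kappa/3}$ for the rank sum, but only $n^{-2\kappa}$ for JMDC-SIS.

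Section 2 defines the utilities and states the main results. Section 3 converts utilities into sample sizes and works out four examples. Section 4 contains a short discussion, and the proofs of the theorems are in the Appendix.

## 2. Methodology

### 2.1. Screening Utilities

Let $T=(T_1,T_2)$ be the non-terminal and terminal times. They have continuous marginal survival functions $S_1,S_2$ and joint survival function $S$. Let $S_0$ be the survival function of $T_1\wedge T_2$. The censoring time $C\in(0,\infty]$ is independent of $T$ and the predictors, and the observed times are
$$Y=T_1\wedge T_2\wedge C,\qquad Z=T_2\wedge C.$$

Consider one predictor $X$ with continuous survival function $S_X$, so that $U=S_X(X)$ is uniform on $(0,1)$. For an integrable scalar or vector $W$, put
$$D(W)=\mathrm{dcov}^2(U,W),\qquad \mathcal V(W)=\mathrm{dcov}(W,W),\qquad \omega(W)=\frac{D(W)}{\mathcal V(U)\mathcal V(W)},$$
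with $\omega(W)=0$ if $W$ is constant. Here $\mathcal V(U)=\sqrt{2/45}$.

Write $A_1=S_0(Y)$, $A_2=S_2(Z)$ and $A=(A_1,A_2)$. We compare the following utilities.

| Utility | Definition |
|---|---|
| Marginal | $\omega_j=\omega(A_j)$, $\ \omega_M=\max(\omega_1,\omega_2)$ |
| Bivariate | $\omega_V=\omega(A)$ |
| Rank sum | $\omega_+=\omega(A_1+A_2)$ |
| Joint survival | $\omega_J=\omega\{S(Y,Z)\}$ |

The utility $\omega_2$ corresponds to screening on the terminal event alone. Lu et al. (2020) define their utility as $\omega\{S(T_1,T_2)\}$, but their statistic evaluates an estimate of $S$ at the observed pairs $(Y_i,Z_i)$. Its population version is therefore $\omega_J$. The two agree when $T_1\le T_2\le C$, and Theorem 3 treats both.

We call $X$ *monotone* if $E\{\varphi(T)\mid X=x\}$ is nondecreasing in $x$ for every bounded, coordinatewise nondecreasing Borel function $\varphi$, or if this holds for $-X$. For example, in a pair of log-linear models with independent predictors, a predictor is monotone if its two coefficients do not have opposite signs.

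A *score* is a real Borel function $h$ with $E|h(T)|<\infty$. It need not be continuous or monotone.

### 2.2. Theoretical Properties

Each result uses some of the following assumptions.

(B1): $\Pr(T_2\le C)\ge\eta$ for a constant $\eta>0$.

(B2): $T_1\le T_2\le C$ almost surely. For some $\lambda,\ell>0$, the law of $A$ is at least $\lambda$ times Lebesgue measure on an axis-parallel square $Q\subset[0,1]^2$ of side $\ell$.

(B3): $T_j=g_j(X,e_j)$ for $j=1,2$, where $e=(e_1,e_2)$ has uniform marginals and is independent of $X$. Each $g_j$ is strictly increasing in $e_j$. The two functions are both nondecreasing or both nonincreasing in $X$.

(B4): Either (i) $e_1$ is stochastically increasing in $e_2$, or (ii) there is $\tau\in(0,\infty]$ with $T_2\le\tau$ almost surely and $\Pr(C\ge\tau)\ge\eta$.

Assumption (B2) removes all censoring, so any loss under it is due to the score. Assumption (B3) is a copula regression model with monotone marginal effects and a copula that does not depend on $X$. Condition (B4)(i) covers independence and all Clayton copulas with positive parameter. Condition (B4)(ii) allows every copula but requires sufficient follow-up.

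The first theorem limits every score.

**Theorem 1.** *(Loss of Every Scalar Score) Fix a law of $(T,C)$ satisfying (B2), a score $h$ and an integer $N\ge4$. There is a monotone predictor, jointly distributed with $(T,C)$ having this law, such that*
$$\omega\{h(T)\}\le 13N^{-4},\qquad \omega_M\ge cN^{-3},\qquad \omega_V\ge cN^{-4}\log N,$$
*where $c>0$ depends only on $\lambda$ and $\ell$.*

Since the law of $T$ is held fixed, the theorem covers scores that depend on it, including $h=S$. The next theorem gives matching guarantees. It needs no density and permits censoring.

**Theorem 2.** *(Guarantees for the Rank Sum) Under (B1), there is $c_\eta>0$, depending only on $\eta$, such that every monotone predictor satisfies*
$$\omega_+\ge c_\eta\,\omega_M^{4/3}\qquad\text{and}\qquad \omega_+\ge \frac{c_\eta\,\omega_V}{1+\log(1/\omega_V)}.$$

**Corollary 1.** *(Exact Cost of the Reduction) Fix a law of $(T,C)$ satisfying (B2). As $\delta\downarrow0$,*
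$$\sup_h\ \inf_{\omega_M\ge\delta}\omega\{h(T)\}\asymp\delta^{4/3},\qquad 
\sup_h\ \inf_{\omega_V\ge\delta}\omega\{h(T)\}\asymp\frac{\delta}{\log(1/\delta)}.$$
*The suprema run over all scores and the infima over monotone predictors. The implied constants depend only on $\lambda$ and $\ell$. The score $S_1(T_1)+S_2(T_2)$ attains both orders.*

The joint survival score has no guarantee over all monotone predictors, as Example 2 will show. In copula regression models it has one, with a worse exponent.

**Theorem 3.** *(Square Law for the Joint Survival Score)*

*(a) Under (B1), (B3) and (B4), $\omega_J\ge c_\eta\,\omega_2^2$, where $c_\eta>0$ depends only on $\eta$.*

*(b) Under (B3) alone, $\omega\{S(T_1,T_2)\}\ge c\,[\omega\{S_2(T_2)\}]^2$ for an absolute constant $c>0$.*

*(c) For every $\delta\in(0,1/3]$, there is a model satisfying (B3) and (B4), with $T_1<T_2$ and no censoring, in which $\omega_2=\delta$ and $\omega_J\le\delta^2$.*

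## 3. Analytical Studies

### 3.1. From Utilities to Sample Sizes

Suppose that $n$ independent subjects are observed, from a law that may vary with $n$. Let $X_1$ be the predictor of interest. Let $X_2,\dots,X_p$ be continuous, mutually independent, and independent of $(X_1,T,C)$.

Let $W$ be a function of $(T,C)$, and let $\hat W_i\in[0,1]$ be estimates of its values computed from the outcome data. The screening rule keeps the $d$ predictors with the largest sample distance correlation between $\hat S_{X_k}(X_{ki})$ and $\hat W_i$. Here $\hat S_{X_k}$ is the empirical survival function of $X_k$. Put $L=\log(p/d)$.

**Theorem 4.** *(Required Sample Size) In this setting, suppose that $W\in[0,1]$ has a density bounded by a fixed $K$, and that $\max_i|\hat W_i-W_i|=O_P(n^{-1/2})$. Let $L\to\infty$ with $L=o(n)$, and let $\omega(W)$ be the utility of $X_1$. There are $c_1,c_2>0$, depending only on $K$, such that*
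$$\Pr(X_1\text{ is kept})\to\begin{cases}0,& n\,\omega(W)\le c_1L,\\ 1,& n\,\omega(W)\ge c_2L.\end{cases}$$

Under (B2), Theorems 1 and 4 show that every $[0,1]$-valued score with bounded density needs $n\gtrsim L\delta^{-4/3}$ for some monotone predictor with $\omega_M\ge\delta$. This holds even when the score is known exactly. Screening on each event separately and merging the two lists succeeds with $n$ of order $L\delta^{-1}$.

### 3.2. Settings and Results

In Examples 1 to 3, $X$ and $R$ are independent and uniform on $(0,1)$.

**Example 1.** This example proves Theorem 3(c). Let $0<\varepsilon\le1/4$, and let $B=I(X\le\varepsilon)$ be a rare harmful exposure. Without censoring, take
$$\log T_1=R,\qquad \log T_2=3-B+R.$$
Assumptions (B3) and (B4) hold with $e_1=e_2=R$. The joint survival score is
$$W=S(T_1,T_2)=\begin{cases}1-R,&B=1,\\(1-\varepsilon)(1-R),&B=0.\end{cases}$$

Given $B=0$ and $B=1$, the two distribution functions of $W$ differ by a triangular function on $[0,1]$ of height $\varepsilon$. Those of $A_2$ differ by a triangular function of height 1. Lemma 1(b) in the Appendix gives
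$$D(A_2)=\tfrac49\varepsilon^2(1-\varepsilon)^2,\qquad \omega_2=10\varepsilon^2(1-\varepsilon)^2,\qquad D(W)=\varepsilon^2D(A_2).$$
The density of $W$ is at most $5/4$, so Lemma 1(a) gives $\mathcal V(W)\ge2\mathrm{Var}(W)\ge8/75>\mathcal V(U)/2$. Hence
$$\omega_J<2\varepsilon^2\omega_2<\omega_2^2/2.$$
As $\varepsilon$ varies, $\delta=\omega_2$ takes every value in $(0,1/3]$.

Without censoring, the estimator of Lin and Ying (1993) used in JMDC-SIS is the empirical joint survival function. Its uniform error is $O_P(n^{-1/2})$, uniformly over laws (Kiefer, 1961). Theorems 3 and 4 therefore show that JMDC-SIS needs a sample of order exactly $L\delta^{-2}$ here, while screening on the terminal event needs order $L\delta^{-1}$.

The bound $\omega_J\le\delta^2$ does not require singular errors. Give $(e_1,e_2)$ a Clayton copula and let its parameter tend to infinity. The law of $(X,T)$ converges weakly to the one above and $S$ converges uniformly. Thus $\omega_J$ converges, while $\omega_2$ is unchanged.

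**Example 2.** Monotonicity cannot replace (B3). Without censoring, consider the random-coefficient model
$$\log T_1=R,\qquad \log T_2=2+R\,\mathrm{sign}(X-1/2).$$
The predictor is monotone. It determines whether $T_2$ exceeds its median, and $\omega_2=5/8$ by Lemma 1(b).

An independent subject $(X',R')$ has both event times larger exactly when $R'>R$ and $X'>1/2$, whatever the value of $X$. Therefore $S(T_1,T_2)=(1-R)/2$ and $\omega_J=0$.

**Example 3.** Assumption (B4) cannot be dropped from Theorem 3(a). Let
$$\log T_1=R,\qquad \log T_2=2-R+3I(X>1/2),$$
and let $\log C$ be uniform on $(2,4)$. Then (B1) holds with $\eta=1/2$, and (B3) holds with $e=(R,1-R)$.

As in Example 2, $S(Y,Z)=(1-R)/2$, so $\omega_J=0$. Yet $\omega_2>0$, because $A_2=1/2$ exactly when $X>1/2$. Moreover, $S(T_1,T_2)=I(X\le1/2)(1-R)/2$ has positive utility. Censoring can thus remove the whole signal of the utility defined by Lu et al. (2020).

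**Example 4.** Symmetric linear designs, such as the first simulation of Lu et al. (2020), are more favorable. Let $\log T_j=\mathbf x^T\beta_j+\epsilon_j$. Assume that $\mathbf x$ and $-\mathbf x$ have the same law and that $\epsilon=(\epsilon_1,\epsilon_2)$ is independent of $\mathbf x$. For any component $X$ of $\mathbf x$ and every error copula,
$$\mathrm{Cov}\{U,S(T_1,T_2)\}=\tfrac12\mathrm{Cov}\{U,S_1(T_1)\}+\tfrac12\mathrm{Cov}\{U,S_2(T_2)\}.\tag{1}$$

To see this, let $\Delta_j=\log T_j'-\log T_j$ for an independent subject. The map $(\mathbf x,\mathbf x',\epsilon,\epsilon')\mapsto(-\mathbf x,-\mathbf x',\epsilon',\epsilon)$ preserves the law and changes the signs of $U-1/2$, $\Delta_1$ and $\Delta_2$. So twice the left side of (1) equals
$$E\big[(U-\tfrac12)\{I(\Delta_1>0,\Delta_2>0)-I(\Delta_1<0,\Delta_2<0)\}\big].$$
The expression in braces is almost surely $I(\Delta_1>0)+I(\Delta_2>0)-1$, which proves (1).

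Before censoring, the linear part of the signal is therefore free of the copula. This is consistent with the insensitivity to the Clayton parameter reported by Lu et al. (2020).

## 4. Summary and Discussion

For monotone predictors under (B2), the best scalar score loses a power $4/3$ against marginal screening and one logarithm against bivariate screening. The rank sum is optimal in both comparisons. The joint survival score has exponent 2 under (B1), (B3) and (B4), and it can be blind outside these models.

These are worst-case results, and they do not exclude gains from joint screening in particular models. The unfavorable predictor in Theorem 1 depends on the score. That theorem also concerns deterministic functions of fully observed times, and the restriction matters. If an independent fair coin selects $W=A_1$ or $W=A_2$, then (A.1) gives $D(W)\ge\max_jD(A_j)/4$ for every monotone predictor. We have not optimized the constants, and we do not determine the best score for a fixed nontrivial censoring law.

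## Appendix: Lemmas and Proofs of the Theorems

Replacing $X$ by $-X$ changes no utility. For a monotone predictor we may therefore assume that $T$ is stochastically increasing in $X$. Then $A$ is stochastically increasing in $U$.

Inequalities between vectors are coordinatewise, and $\theta_\alpha=(\cos\alpha,\sin\alpha)$. For scalar $W$, write
$$H_W(u,w)=\mathrm{Cov}\{I(U>u),I(W>w)\}.$$

The representations in the first lemma are standard; compare Edelmann et al. (2017) and Huang and Huo (2017).

**Lemma 1.** *(a) For integrable real $V$ and $W$,*
$$\mathrm{dcov}^2(V,W)=4\iint\mathrm{Cov}^2\{I(V>v),I(W>w)\}\,dv\,dw.\tag{A.1}$$
*If they take values in intervals of lengths $l_1$ and $l_2$, then*
$$\frac{4\,\mathrm{Cov}^2(V,W)}{l_1l_2}\le\mathrm{dcov}^2(V,W)\le \frac{l_1l_2}4.$$

*(b) Suppose that the distribution function of $W$ given $U=u$ is $F_1$ for $u>1-\varepsilon$ and $F_0$ otherwise. Then*
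$$D(W)=\tfrac43\varepsilon^2(1-\varepsilon)^2\int(F_0-F_1)^2dw.$$

*(c) We have $D(A)=\frac14\int_0^{2\pi}D(\theta_\alpha\cdot A)\,d\alpha$ and $\mathcal V(A)\le2$.*

*(d) Under (B1), each of $\mathcal V(A_1)$, $\mathcal V(A_2)$ and $\mathcal V(A)$ is at least $\eta^3/12$.*

**Proof:** Squared distance covariance is the expected product of the doubly centered distances. Since $|v-v'|=\int\{I(v>s)-I(v'>s)\}^2ds$, the doubly centered version of $|V-V'|$ is
$$-2\int\{I(V>s)-\Pr(V>s)\}\{I(V'>s)-\Pr(V>s)\}\,ds.\tag{A.2}$$
This gives (A.1). The covariance of indicators in (A.1) integrates to $\mathrm{Cov}(V,W)$ and has absolute value at most $1/4$. The two bounds follow, the lower one by Cauchy–Schwarz.

In (b), $H_W(u,w)$ is $F_0(w)-F_1(w)$ times a triangular function of $u\in[0,1]$ with height $\varepsilon(1-\varepsilon)$. Apply (A.1).

The identity $\|a\|=\frac14\int_0^{2\pi}|\theta_\alpha\cdot a|\,d\alpha$ gives the formula in (c), and also
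$$\mathcal V^2(A)=\frac1{16}\iint\mathrm{dcov}^2(\theta_\alpha\cdot A,\theta_\beta\cdot A)\,d\alpha\,d\beta.$$
Each projection has range of length at most $\sqrt2$. By (a),
$$\frac{\pi^2}8\|\mathrm{Cov}(A)\|_F^2\le\mathcal V^2(A)\le\frac{\pi^2}8.$$

Finally, on $\{T_2\le C\}$ each $A_j$ coincides with a uniform variable, namely $S_0(T_1\wedge T_2)$ or $S_2(T_2)$. Its law thus dominates a measure with mass at least $\eta$ and density at most 1. Hence $\mathrm{Var}(A_j)\ge\eta^3/12$, and (d) follows from the lower bounds just proved. □

The next lemma is the source of the universal loss.

**Lemma 2.** *Let $G$ be a subset of an $N\times N$ grid, with any total order $\prec$. For $a\in G$, let $a^*$ be the first point of $G$ after $a$ that shares its row or its column, if there is one. Assign the pair $(a,a^*)$ to the column of $a$ when the two points share a row, and to the row of $a$ when they share a column. Then at least $|G|-N$ pairs are assigned. The pairs assigned to any one row or column can be listed so that*
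$$a_1\prec a_1^*\prec a_2\prec a_2^*\prec\cdots.$$

**Proof:** A point without a successor is the last point of its row, so there are at most $N$ such points. Suppose that $(a,a^*)$ is assigned to a column, and let $b\succ a$ be a point of $G$ in that column. By definition $a^*\preceq b$. Since $a^*$ lies outside the column, $a^*\prec b$. The argument for rows is the same. □

**Lemma 3.** *For a monotone predictor and $j=1,2$, let $m_j(u)=\int_0^1H_{A_j}(u,v)\,dv$. Then*
$$0\le H_{A_j}(u,v)\le\{2m_j(u)\}^{1/2}.$$

**Proof:** We have $A_j=\max(V,V_C)$. Here $V$ is the uniform variable $S_0(T_1\wedge T_2)$ or $S_2(T_2)$, and $V_C$ is a function of $C$. By independence of $C$,
$$H_{A_j}(u,v)=\Pr(V_C\le v)\,H_V(u,v).\tag{A.3}$$
The first factor is nondecreasing in $v$ and at most 1. The second is nonnegative by monotonicity, is 1-Lipschitz in $v$, and vanishes at $v=1$.

Put $b=H_{A_j}(u,v)$. These facts give $b\le1-v$ and $H_{A_j}(u,v+t)\ge b-t$ for $0\le t\le b$. Integration yields $m_j(u)\ge b^2/2$. □

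**Proof of Theorem 1:**

Under (B2), $T$ is almost surely a coordinatewise nonincreasing function of $A$. We may therefore regard $h$ as a Borel function of $A$. Let $P$ be the law of $A$, and put $W=h(A)$.

*Step 1: the denominator.* Let $q_-\le q_+$ be lower and upper quartiles of $h$ under the uniform distribution on $Q$. The set
$$Q_0=\{a\in Q:q_-\le h(a)\le q_+\}$$
has area at least $\ell^2/2$. For $w\in[q_-,q_+)$, both $\Pr(W\le w)$ and $\Pr(W>w)$ are at least $\lambda\ell^2/4$. Also
$$\mathrm{Cov}\{I(W>v),I(W>w)\}=\Pr(W\le v\wedge w)\Pr(W>v\vee w).$$
Thus (A.1) gives
$$\mathcal V(W)\ge\lambda^2\ell^4(q_+-q_-)/8.\tag{A.4}$$

*Step 2: the pairs.* Put $s=\ell/N$, and let $a_0$ be the lower left corner of $Q$. Up to a null set, $Q$ is partitioned by the grids
$$a_0+\xi+s\{0,\dots,N-1\}^2,\qquad \xi\in[0,s)^2.$$
Let $G_\xi$ be the intersection of this grid with $Q_0$. Order it by the value of $h$, breaking ties by grid index, and apply Lemma 2. The resulting pairs depend measurably on $\xi$.

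The number of pairs, integrated over $\xi$, is at least
$$\ell^2/2-Ns^2\ge s^2N^2/4.$$
So one of the $2N$ row or column indices receives an integrated count of at least $s^2N/8$. Fix this index and keep only its pairs.

The two points of a pair share a row or a column, so they can be labeled $a^-\le a^+$. Define a measure on such pairs and a signed measure on $Q$ by
$$\pi=\lambda\int_{[0,s)^2}\sum_{\text{pairs kept in }G_\xi}\delta_{(a^-,a^+)}\,d\xi,\qquad 
\nu=\int(\delta_{a^+}-\delta_{a^-})\,d\pi,$$
where $\delta_a$ is a point mass. The total mass of $\pi$ is
$$M\ge\lambda\ell^2/(8N).$$

*Step 3: the predictor.* By Lemma 2, no point occurs in two kept pairs. Thus $\nu$ has total mass zero and a density with values in $\{-\lambda,0,\lambda\}$. By (B2), $P+\nu$ and $P-\nu$ are probability measures.

Let $U$ be uniform and $X=1-U$. Given $U$, let $A$ have law $P+\nu$ if $U>1/2$ and law $P-\nu$ otherwise. Take $C$ independent. The marginal law of $A$ is still $P$. The predictor is monotone, because $\int\varphi\,d\nu\ge0$ for bounded nondecreasing $\varphi$. By Lemma 1(b), every integrable real function $f(A)$ satisfies
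$$D\{f(A)\}=\frac13\int\nu(f>w)^2\,dw.\tag{A.5}$$

*Step 4: the score.* A pair $(a,a^*)$ contributes to $\nu(h>w)$ only when $h(a)\le w<h(a^*)$. For fixed $\xi$, these intervals are disjoint by Lemma 2. Hence $|\nu(h>w)|\le\lambda s^2$, and this quantity vanishes outside $[q_-,q_+)$. By (A.5),
$$D(W)\le\lambda^2s^4(q_+-q_-)/3.$$
If $q_+=q_-$, then $\omega(W)=0$. Otherwise (A.4) gives
$$\omega(W)\le\frac83\sqrt{\frac{45}2}\,N^{-4}<13N^{-4}.$$

*Step 5: the other utilities.* By symmetry between the coordinates, suppose that the chosen index is a column. Every kept pair is then horizontal, has length at least $s$, and has an endpoint in one fixed vertical strip of width $s$.

For $0\le\alpha\le\pi/4$, put
$$\phi_\alpha(w)=\nu\{a:\theta_\alpha\cdot a>w\}=\pi\{\theta_\alpha\cdot a^-\le w<\theta_\alpha\cdot a^+\}.$$
The strip projects onto an interval of length at most $s+\alpha$. Enlarge this interval by $s$ at both ends. The projected segment of each pair covers a length of at least $s/\sqrt2$ inside the enlarged interval. By Cauchy–Schwarz,
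$$\int\phi_\alpha^2\,dw\ge\frac{M^2s^2}{2(3s+\alpha)}.$$

Taking $\alpha=0$ in (A.5) gives $D(A_1)\ge M^2s/18$. Lemma 1(c) gives
$$D(A)\ge\frac{M^2s^2}{24}\log\Big(1+\frac{\pi}{12s}\Big)\ge\frac{M^2s^2}{48}\log N,$$
since $s\le1/N$ and $1+N/4\ge\sqrt N$. The denominators of these utilities are bounded above by Lemma 1. Substituting the bound for $M$ and $s=\ell/N$ completes the proof. □

**Proof of Theorem 2:**

Write $H_+=H_{A_1+A_2}$ and $D_+=D(A_1+A_2)$.

*The marginal bound.* We have
$$\int_0^2H_+(u,w)\,dw=\mathrm{Cov}\{I(U>u),A_1+A_2\}=m_1(u)+m_2(u).$$
Both terms are nonnegative, so (A.1) and Cauchy–Schwarz give $D_+\ge2\int m_j^2\,du$. By Lemma 3 and Hölder's inequality,
$$D(A_j)\le4\sqrt2\int_0^1m_j^{3/2}\,du\le4\sqrt2\,(D_+/2)^{3/4}.$$
Therefore
$$D_+\ge D(A_j)^{4/3}/6.\tag{A.6}$$

*The bivariate bound.* Define the signed measure $\nu_u(\cdot)=\mathrm{Cov}\{I(U>u),I(A\in\cdot)\}$. It is $u(1-u)$ times the difference of two stochastically ordered laws. Such laws admit a coordinatewise ordered coupling (Strassen, 1965). Hence
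$$\nu_u=\int(\delta_b-\delta_a)\,d\pi_u(a,b),$$
where $\pi_u$ has mass at most $1/4$ and is concentrated on $\{a\le b\}$. Writing $\sigma(a)$ for the sum of the coordinates of $a$, we have
$$H_+(u,w)=\pi_u\{\sigma(a)\le w<\sigma(b)\}.$$
By (A.2),
$$D(A)=2\int_0^1\!\!\iint\big(\|a-b'\|+\|b-a'\|-\|a-a'\|-\|b-b'\|\big)\,d\pi_u(a,b)\,d\pi_u(a',b')\,du.\tag{A.7}$$

For $0<r\le1$, let $\rho(z)=(\|z\|^2+r^2)^{1/2}$. Then $0\le\rho(z)-\|z\|\le r$, and the Hessian of $\rho$ has operator norm at most $1/\rho$. Put $z_s=a+s(b-a)$ and $z_t'=a'+t(b'-a')$. Integrating the mixed derivative of $\rho(z_s-z'_t)$ shows that the integrand in (A.7) is at most
$$2r+\int_0^1\!\!\int_0^1\frac{\|b-a\|\,\|b'-a'\|}{\rho(z_s-z'_t)}\,ds\,dt.$$

Since $a\le b$, we have $\|b-a\|\le\sigma(b)-\sigma(a)$. Also $\|z\|^2\ge\sigma(z)^2/2$. With $k(v)=(v^2/2+r^2)^{-1/2}$, the last display is therefore at most
$$2r+\int_{\sigma(a)}^{\sigma(b)}\!\!\int_{\sigma(a')}^{\sigma(b')}k(w-w')\,dw'\,dw.$$
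Consequently,
$$D(A)\le\frac r4+2\int_0^1\!\!\iint H_+(u,w)H_+(u,w')k(w-w')\,dw\,dw'\,du.$$
Now use $xy\le(x^2+y^2)/2$ and
$$\int_{-2}^2k(v)\,dv=2\sqrt2\,\mathrm{arsinh}(\sqrt2/r)\le2\sqrt2\log(4/r).$$
This yields
$$D(A)\le r/4+\sqrt2\,D_+\log(4/r).$$

If $D_+=0$, letting $r\downarrow0$ gives $D(A)=0$. Otherwise take $r=D_+\le1/2$ to obtain
$$D(A)\le2D_+\log(4/D_+)\le4\sqrt{D_+}.$$
When $D(A)>0$, the outer inequality gives $\log(4/D_+)\le2\log\{8/D(A)\}$. Hence
$$D_+\ge\frac{D(A)}{4\log\{8/D(A)\}}.\tag{A.8}$$

Finally, $\mathcal V(A_1+A_2)\le1$, and Lemma 1(d) bounds $\mathcal V(A_j)$ and $\mathcal V(A)$ from below. Thus (A.6) and (A.8) imply the theorem. □

**Proof of Corollary 1:**

Under (B2), (B1) holds with $\eta=1$ and $A_1+A_2=S_1(T_1)+S_2(T_2)$. Theorem 2 gives both lower bounds.

For the upper bounds, let $c$ be the constant of Theorem 1. Apply that theorem with
$$N=\lfloor(c/\delta)^{1/3}\rfloor\qquad\text{and}\qquad N=\big\lfloor\{c\log(1/\delta)/(4\delta)\}^{1/4}\big\rfloor,$$
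respectively. For small $\delta$, these choices give $\omega_M\ge\delta$ and $\omega_V\ge\delta$, and $13N^{-4}$ has the stated order in each case. □

**Proof of Theorem 3:**

Part (c) was proved in Example 1. For (a), we may take $X$ uniform, both $g_j$ nondecreasing in $x$, and $C$ independent of $(X,e)$. Then $U=1-X$. Put $W=S(Y,Z)$, and let $(X',e')$ be an independent copy of $(X,e)$ with event times $T'$.

For a censoring value $z$ and $0<a<1/2$, define
$$J_a(e)=[g_2(a,e_2),\,g_2(1-a,e_2)]\cap(-\infty,z),\qquad O_a=\{J_a(e)\cap J_a(e')\ne\emptyset\}.$$
Let $o_a=\Pr(O_a)$ and
$$\Gamma(z)=\int_0^{1/2}a\,o_a\,da.$$
The probability $o_a$ is nonincreasing in $a$ and nondecreasing in $z$. We compare both signals with $E\Gamma(C)$.

*Step 1: the joint signal.* Given $(e,C,X',e')$, consider the $x\in(0,1)$ that satisfy
$$g_1(x,e_1)\wedge g_2(x,e_2)\wedge C<T_1',\qquad g_2(x,e_2)\wedge C<T_2'.\tag{A.9}$$
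They form an initial interval, of length $\zeta$ say. Since $W=\Pr(T_1'>Y,\,T_2'>Z\mid X,e,C)$,
$$\mathrm{Cov}(U,W)=E\int_0^\zeta(\tfrac12-x)\,dx=\tfrac12E\{\zeta(1-\zeta)\}.$$

Fix $C=z$, and suppose that $O_a$ occurs and $e_1<e_1'$. Choose $t\in J_a(e)\cap J_a(e')$. We show that $a\le\zeta\le1-a$ in each of two cases.

*Case 1: $e_2<e_2'$ and $X'=a$.* For $x\le a$, we have $g_j(x,e_j)<g_j(a,e_j')$ for both $j$, so (A.9) holds. For $x\ge1-a$, we have $g_2(x,e_2)\wedge z\ge t\ge T_2'$, so it fails.

*Case 2: $e_2>e_2'$, $X'=1-a$ and $T_2'\le z$.* For $x\le a$, we have $g_1(x,e_1)<T_1'$ and
$$g_2(x,e_2)\le g_2(a,e_2)\le t\le T_2'.$$
The equality $g_2(a,e_2)=g_2(1-a,e_2')$ has probability zero, so (A.9) holds almost surely. For $x\ge1-a$, both $g_2(x,e_2)$ and $z$ are at least $T_2'$, so it fails.

In both cases $\zeta(1-\zeta)\ge a/2$.

The event $O_a$ depends only on $(e_2,e_2')$ and is symmetric in them. Under (B4)(i), $\Pr(e_1<e_1'\mid e_2,e_2')\ge1/2$ almost surely on $\{e_2<e_2'\}$. Hence
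$$\Pr(O_a,\ e_1<e_1',\ e_2<e_2')\ge o_a/4.$$
Integrating Case 1 over $X'$ gives $E\{\zeta(1-\zeta)\mid C=z\}\ge\Gamma(z)/8$.

Under (B4)(ii), both cases are available when $z\ge\tau$. They use disjoint ranges of $X'$, and $\Pr(O_a,\,e_1<e_1')=o_a/2$ by symmetry. So the conditional expectation is at least $\Gamma(z)/4$ for $z\ge\tau$. Since $\Gamma$ is nondecreasing, $E\{\Gamma(C)I(C\ge\tau)\}\ge\eta E\Gamma(C)$.

Under either condition, therefore,
$$\mathrm{Cov}(U,W)\ge\frac\eta{16}E\Gamma(C).\tag{A.10}$$

*Step 2: the marginal signal.* Let $\mu$ be the law of $T_2$. Substituting $v=S_2(t)$ in (A.1) and (A.3) gives
$$D(A_2)=4\int\!\!\int_0^1\Pr(C>t)^2\,\mathrm{Cov}^2\{I(X\le x),I(T_2\le t)\}\,dx\,d\mu(t).$$

Given $e$, the set $\{x:g_2(x,e_2)\le t\}$ is an initial interval, of length $b$ say. The conditional covariance of the two indicators lies between 0 and $\min(b,1-b)$. Moreover,
$$\min(b,1-b)\le\int_0^{1/2}I\{g_2(a,e_2)\le t\le g_2(1-a,e_2)\}\,da.$$
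As $X$ is independent of $e$, the covariance is the mean of the conditional covariances.

For fixed $z$, put $f_a(t)=\Pr\{t\in J_a(e)\}$, which vanishes for $t\ge z$. Using $\Pr(C>t)^2\le\Pr(C>t)$, we obtain
$$D(A_2)\le4E\Big\|\int_0^{1/2}f_a\,da\Big\|_{L^2(\mu)}^2,\tag{A.11}$$
where the expectation is over $z=C$.

Let $\gamma(e)=\Pr(O_a\mid e)$. If $T_2'\in J_a(e)$ and $a\le X'\le1-a$, then $O_a$ occurs. Hence $\mu\{J_a(e)\}\le2a+\gamma(e)$. By Cauchy–Schwarz and the independence of $e$ and $e'$,
$$\begin{aligned}\|f_a\|_{L^2(\mu)}^2&=E\mu\{J_a(e)\cap J_a(e')\}\\&\le E\Big[I(O_a)\big\{2a+\sqrt{\gamma(e)\gamma(e')}\big\}\Big]\le2a\,o_a+o_a^{3/2}.\end{aligned}$$

Since $o_a$ is nonincreasing in $a$, we have $o_a\le\min\{1,2\Gamma(z)/a^2\}$. This bound and Cauchy–Schwarz give, respectively,
$$\int_0^{1/2}o_a^{3/4}\,da\le3\sqrt{2\Gamma(z)},\qquad \int_0^{1/2}\sqrt{2a\,o_a}\,da\le\sqrt{\Gamma(z)}.$$
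Minkowski's inequality in (A.11) now yields
$$D(A_2)\le4(1+3\sqrt2)^2E\Gamma(C)\le112\,E\Gamma(C).\tag{A.12}$$

*Step 3: conclusion.* By Lemma 1(a), (A.10) and (A.12),
$$D(W)\ge4\,\mathrm{Cov}^2(U,W)\ge4\Big(\frac\eta{1792}\Big)^2D(A_2)^2.$$
Since $\mathcal V(W)\le1/2$ and $\mathcal V(A_2)\ge\eta^3/12$, this proves (a).

For (b), take $C=\infty$, so that (B1) and (B4)(ii) hold with $\eta=1$. Replace the first condition of (A.9) by $g_1(x,e_1)<T_1'$. Both cases of Step 1 verified exactly this inequality for $x\le a$, and used only the second condition for $x\ge1-a$. The proof therefore applies unchanged to $W=S(T_1,T_2)$. □

**Proof of Theorem 4:**

Almost surely, the values $\hat U_{ki}=\hat S_{X_k}(X_{ki})$ form a permutation of $0,1/n,\dots,(n-1)/n$. All sample distance correlations thus have the same denominator, which is positive with probability tending to one. The ranking is by the sample distance covariances
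$$\hat r_k=2\|\hat H_k\|,$$
where $\hat H_k(u,w)$ is the empirical covariance of $I(\hat U_{ki}>u)$ and $I(\hat W_i>w)$, and the norm is that of $L^2([0,1]^2)$. By Lemma 1(a), $1/(6K^2)\le\mathcal V(W)\le1/2$. It suffices to prove the theorem with $D(W)$ in place of $\omega(W)$.

Let $\Delta_k$ be the Kolmogorov distance between the empirical law of the $U_{ki}=S_{X_k}(X_{ki})$ and the uniform law. Massart (1990) gives $\Pr(\Delta_k>t/\sqrt n)\le2e^{-2t^2}$. The sets $\{i:\hat U_{ki}>u\}$ and $\{i:U_{ki}>u\}$ are nested. So replacing $\hat U_{ki}$ by $U_{ki}$ changes $\hat H_k$ by at most $\Delta_k+1/n$.

*The predictor $X_1$.* Replacing $\hat W_i$ by $W_i$ affects only the indices with $|W_i-w|\le\max_j|\hat W_j-W_j|$. By the density bound and Massart's inequality, their proportion is $O_P(n^{-1/2})$ uniformly in $w$. After both replacements, the empirical covariance has mean squared error $O(1/n)$ at each $(u,w)$. Hence
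$$\hat r_1=\sqrt{D(W)}+O_P(n^{-1/2}).\tag{A.13}$$

From now on, condition on the outcomes and the values of $X_1$. Then $\hat r_2,\dots,\hat r_p$ are independent and identically distributed.

*Upper tail of the noise.* For $k\ge2$, replace $\hat U_{ki}$ by $U_{ki}$. Then $\hat H_k$ becomes an average of independent centered functions, and its norm has mean at most $1/(2\sqrt n)$. Changing one $U_{ki}$ changes the norm by at most $1/n$. By the bounded differences inequality (McDiarmid, 1989), the norm exceeds its mean by $t/\sqrt n$ with probability at most $e^{-2t^2}$. Thus, for $t\ge1$,
$$\Pr(\hat r_k>7t/\sqrt n)\le3e^{-2t^2}.$$

With $t=\sqrt L$, the expected number of noise predictors above $7\sqrt{L/n}$ is at most $3de^{-L}$. Fewer than $d$ exceed this level, with probability tending to one. By (A.13), $X_1$ is kept with probability tending to one if $nD(W)\ge64L$.

*Lower tail of the noise.* We use a standard blocking argument for Rademacher sums; see Montgomery-Smith (1990). Let $m=\lfloor n/4\rfloor$. With probability tending to one, each of the $m$ largest $\hat W_i$ exceeds each of the $m$ smallest by at least $1/(4K)$. On this event, match these two groups into $m$ pairs.

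Fix $k\ge2$. The absolute difference of the $\hat U_{ki}$ within a pair is at most 1 and has mean at least $1/3$. It is therefore at least $1/6$ with probability at least $1/6$; call such a pair good. It follows that at least $m/12$ pairs are good with probability at least $1/12$.

Condition further on the unordered ranks within each pair and on all ranks outside the pairs. Then $n$ times the empirical covariance of $\hat U_{ki}$ and $\hat W_i$ is a constant plus $\sum_j\xi_jb_j$. Here the $\xi_j$ are independent fair signs, and $b_j\ge1/(48K)$ for good pairs.

Put $q=\lfloor L/6\rfloor$, so that $1\le q\le m/24$ for large $n$. When at least $m/12$ pairs are good, split them into $q$ blocks of size at least $m/(24q)$. The fourth moment of a block sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum is at least half its standard deviation with probability at least $3/32$.

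The total over the blocks is symmetric and independent of the remaining terms. By Lemma 1(a), $\hat r_k$ is at least twice the absolute empirical covariance. So there is $c_K>0$ such that
$$\Pr\big(\hat r_k\ge c_K\sqrt{L/n}\big)\ge\frac1{12}\Big(\frac3{32}\Big)^q\ge\frac{e^{-L/2}}{12}.$$

The number of noise predictors at or above this level is binomial, with mean at least $de^{L/2}/24$. By Chebyshev's inequality it is at least $d$ with probability tending to one. If $nD(W)\le c_K^2L/4$, then (A.13) places $X_1$ below all of them with probability tending to one. □
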